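# A 1/k Barrier for Reciprocating Preferences: Single-Exam Admissions in Balanced Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chiu (2010) let each college add to an applicant's exam score a bonus for being ranked highly, and then run deferred acceptance (DA). Their simulations suggest that students gain from this. We bound how much they can gain. Consider $n$ students with one exam score each and independent, uniformly random lists, and $n$ colleges with one seat each and rules fixed in advance. As $n\to\infty$, DA leaves a share $1/(k+1)$ of the students without any of their top $k$ choices. We prove that no bonuses, however they vary across colleges, bring this share below $1/(4k)$. When all colleges use the same rule, we find the exact optimum in every finite market: treat the first $k$ choices as one band, as Hong Kong's Band A does for $k=3$. Its limiting share lies between $\ln 2/(k+1)$ and $\ln 2/k$. For $k\le3$ the band is asymptotically optimal even among college-specific rules. For every fixed bounded utility of rank, at least a quarter of DA's welfare loss therefore remains in the limit, and under a common rule the sharp fraction is $\ln2$. The best constant for college-specific rules and $k\ge4$ remains open.

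## 1 Introduction

Many admissions systems favor applicants who rank a college highly. The deferred acceptance mechanism (DA) of Gale and Shapley (1962) gives them no advantage, while the Boston mechanism (BM) gives them absolute priority. Liu and Chiu (2010) placed both in one family. Each college combines a common exam score with the rank the applicant gave it, using a *reciprocating factor* of its own choosing. In simulations with ten students and five colleges, they found that a mixture of DA-like and Boston-like colleges serves students slightly better than DA does.

That experiment tries one member of a large family, so it is natural to ask how much the best member achieves. There is a reason to hope for a large gain. In a balanced random market, DA with a single exam leaves a share of about $1/k$ of the students outside their top $k$ choices. With lists of length $k$ and colleges that order the students independently, the share is only about $e^{-\sqrt k}$ (Kanoria, Min and Qian 2020). Reciprocating factors also make colleges order the students differently, and they might reproduce part of this effect.

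In this paper we show that, in balanced markets with uniform preferences and unit quotas, they cannot change the order $1/k$. The bound holds for every assignment of factors and bonus functions to colleges. We also identify the best mechanism in two cases: when colleges share a rule, and when $k\le3$. In both, the optimum is to give the first $k$ choices absolute priority and to make no distinction among them.

Section 2 recalls the band system, and Section 3 sets up the model. Section 4 states the results, and Section 5 compares the mechanisms numerically. Section 6 discusses the assumptions and related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Banded Admissions in Hong Kong

In Hong Kong's JUPAS system, as Liu and Chiu describe it, a student lists up to 25 programmes, which are grouped into five bands. Band A holds the first three choices. A programme learns only the band in which it was placed, and it decides for itself how to weigh the band against the applicant's record. DA is then run on the resulting merit lists.

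The system thus has two distinctive features: it hides the ranks within a band, and it lets programmes use different rules. In our model the first feature is exactly what is needed to place the most students in their top three choices. The second adds nothing to that objective in a large market, and at most a constant factor for any other cutoff.

## 3 Reciprocating Rules: A Model of College Autonomy

There are $n$ students, numbered in decreasing order of their exam scores $f_1>\dots>f_n$, and $m$ colleges with one seat each. The students' lists are independent, uniformly random orderings of all colleges, and they are submitted truthfully. The market is *balanced* if $m=n$.

The pair $(i,r)$ denotes the *application* of student $i$ to her $r$-th choice. In Liu and Chiu's model, college $c$ gives this application the merit score
$$(1-\alpha_c)f_i+\alpha_c h_c(r),$$
where $\alpha_c\in[0,1]$, the bonus $h_c$ decreases with $r$, and ties go to the higher exam score. We allow weakly decreasing bonuses, and we use only the following feature of the formula.

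**Definition 1.** A *reciprocating rule* is a strict total order $\succ$ on applications such that $(i,r)\succ(i',r')$ whenever $i\le i'$, $r\le r'$ and the pairs differ. A *reciprocating mechanism* fixes a rule $\succ_c$ for each college before the lists are drawn, and runs student-proposing DA. It is *homogeneous* if all colleges have the same rule.

Rules may depend on the market size and on the scores. Rules drawn at random, independently of the lists, are covered by conditioning. From now on, "DA" as the name of a mechanism means that every college orders applicants by score alone.

**Definition 2.** In the *band mechanism* $\mathcal B_k$, every college puts applications of rank at most $k$ ahead of all others, and orders each of the two groups by exam score.

This corresponds to $\alpha_c=1$, with $h_c(r)=1$ for $r\le k$ and $h_c(r)=0$ otherwise. The treatment of ranks above $k$ does not affect who obtains a top-$k$ choice. So if all JUPAS programmes sort by band and then by score, their Band A offers are those of $\mathcal B_3$.

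The *miss rate* $M_k(\mathcal M)$ of a mechanism $\mathcal M$ is the expected share of students who obtain none of their top $k$ choices. Under DA in a balanced market, student $i+1$ misses with probability $\binom ik/\binom nk$. Summing over students gives
$$M_k(\mathrm{DA})=\frac{n-k}{n(k+1)}\longrightarrow\frac1{k+1}.$$

## 4 Properties of Reciprocating Mechanisms

Our main result applies to the whole family.

**Property 1.** *In balanced markets, for every fixed $k\ge1$,*
$$\liminf_{n\to\infty}\ \min_{\mathcal M}M_k(\mathcal M)\ \ge\ \frac1{4k},$$
*where the minimum is over all reciprocating mechanisms.*

*Proof.* See Appendix A. ∎

The idea is as follows. If students make $P$ applications on average within their top $k$, then a share $e^{-P}$ of the seats receives none of these applications. A low miss rate therefore requires many rejections. Now divide the students at some score. A college can admit a low scorer only if no high scorer applied to it at the same or a better rank. This restriction is shared by all colleges, whatever their rules, and we show that it forces $P\le\ln(4k)$.

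The next result shows that the order $1/k$ is attained, and gives the exact optimum under a common rule. Define $b_k\in(0,1)$ by
$$\int_0^{1-b_k}\frac{du}{1-u^k}=1.$$

**Property 2.** *For all $n$, $m$ and $k\le m$, the number of students who obtain a top-$k$ choice under $\mathcal B_k$ first-order stochastically dominates that number under any homogeneous reciprocating mechanism. In balanced markets, $M_k(\mathcal B_k)\to b_k$ as $n\to\infty$, and*
$$\frac{\ln2}{k+1}<b_k\le\frac{\ln2}{k}.$$

*Proof.* See Appendix B. ∎

By Properties 1 and 2, college-specific rules can improve on the band's limiting miss rate by a factor of at most $4\ln2<2.8$. For bands no larger than Hong Kong's, they cannot improve on it at all.

**Property 3.** *In balanced markets, for $k\in\{1,2,3\}$,*
$$\lim_{n\to\infty}\ \min_{\mathcal M}M_k(\mathcal M)=b_k,$$
*where the minimum is over all reciprocating mechanisms.*

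*Proof.* See Appendix C. ∎

Liu and Chiu measure a student's welfare by a nonincreasing utility $U(r)$ of the rank she obtains. Call $U(1)$ minus the expected average utility the *loss* of a mechanism.

**Corollary 1.** *Fix a bounded nonincreasing $U$ on the positive integers, and let $\Lambda$ be the limiting loss of DA in balanced markets. Along any sequence of reciprocating mechanisms, the limit inferior of the loss is at least $\Lambda/4$. For homogeneous mechanisms it is at least $(\ln2)\Lambda$, and no larger constant is valid for all $U$.*

*Proof.* The loss equals $\sum_k(U(k)-U(k+1))M_k$, so $\Lambda=\sum_k(U(k)-U(k+1))/(k+1)$. Both bounds follow from Properties 1 and 2 and Fatou's lemma. If $U$ is the indicator of $r\le k$, then $\mathcal B_k$ achieves the ratio $(k+1)b_k$, which tends to $\ln2$. ∎

## 5 Performance Evaluation for Band Mechanisms

Table 1 lists limiting miss rates in balanced markets. The BM row comes from Pritchard and Wilson (2023): starting from $1$, each round maps the unmatched share $w$ to $we^{-w}$.

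For $\mathcal B_1$, a share $1/e$ of the students and seats remains after first choices are settled, and these students then choose in score order. A student who finds a share $v$ of the seats vacant misses her next $k-1$ choices with limiting probability $(1-v)^{k-1}$. Integrating over $v\in(0,1/e)$ gives the miss rate $(1-(1-1/e)^k)/k$.

**Table 1.** Limiting share of students without a top-$k$ choice

| Mechanism | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|
| DA | 0.500 | 0.333 | 0.250 | 0.200 | $\sim1/k$ |
| BM | 0.368 | 0.255 | 0.197 | 0.162 | $\sim1/k$ |
| $\mathcal B_1$ | 0.368 | 0.300 | 0.249 | 0.210 | $\sim1/k$ |
| $\mathcal B_k$ | 0.368 | 0.238 | 0.177 | 0.141 | $\sim(\ln2)/k$ |

A hybrid need not perform between DA and BM. At $k=3$ the Hong Kong band is better than both, while at $k=4$ a band of size one is worse than both. As $k$ grows, BM's relative advantage over DA vanishes. A band of the right size keeps an advantage of $1-\ln2\approx31\%$.

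## 6 Further Discussions

**The Role of the Single Exam.** Suppose each college had its own independent exam. The top-$k$ outcome of $\mathcal B_k$ would then be that of DA with lists of length $k$ and independent priorities. For $k\to\infty$ with $k=o(\log^2n)$, its unmatched share is $e^{-(1+o(1))\sqrt k}$ with high probability (Kanoria, Min and Qian 2020, Theorem 1). Property 1 shows that disagreement created by rank bonuses is no substitute for independent assessments.

**Incentives.** Our bounds concern truthful lists. This is the environment most favorable to that assumption: Liu and Chiu show that truth-telling is a Bayesian equilibrium in it when the reciprocating factors are independently and uniformly drawn. We make no claim about other equilibria, or about the welfare of colleges.

**Related Work.** The closest work is Pritchard and Wilson (2023), who compute limiting top-$k$ shares for serial dictatorship and two versions of BM. Ortega (2026) shows that the average rank under BM is asymptotic to $\log n$, as it is under DA. These papers evaluate particular mechanisms. We bound and optimize over a class in which colleges may use different rules and displace students they have already accepted.

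Ashlagi, Nikzad and Romm (2019) and Arnosti (2023) compare single and independent lotteries, with priorities that do not depend on ranks. The limit $b_k$ is an instance of Arnosti's single-lottery formulas, and our contribution is its optimality. The Poisson equations in Appendix A follow the approach of Arnosti (2022), and we justify them by a standard branching-process argument. The new step in the lower bound is Lemma 2.

Band mechanisms also appear as the parallel mechanisms of Chen and Kesten (2017), and score deductions as the Taiwan mechanism of Dur et al. (2022). Ayoade and Pápai (2023) and Eguchi (2026) study incentives in broad classes of rank-dependent priorities. The monotonicity in Definition 1 is Eguchi's rank monotonicity. He also lets priorities depend on the whole preference profile, which we do not.

## 7 Concluding Remarks

In large balanced markets with uniform preferences, unit quotas and one exam, reciprocation can reduce the students' loss by at most a constant factor. Under a common rule, a band of size $k$ is the best way to place students in their top $k$ choices. Two questions remain.

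1. Is the band asymptotically optimal among college-specific rules for every $k$? For $k\ge4$ we have only placed the optimum between $1/(4k)$ and $b_k$.
2. What are the corresponding bounds for larger quotas or correlated preferences?

## Appendices

We use the fact that the outcome of DA does not depend on the order in which proposals are processed (McVitie and Wilson 1971).

### A Proof of Property 1

Fix $k$ and let $m=n$. We first replace the market by a system of equations, and then bound its solutions.

Let $\Omega=(0,1]\times\{1,\dots,k\}$. Identify the application $(i,r)$ with the block $(\frac{i-1}n,\frac in]\times\{r\}$. Extend each $\succ_c$ to $\Omega$ by putting smaller $t$ first within a block. Then, for distinct points,
$$t\le t'\text{ and }r\le r'\quad\Longrightarrow\quad(t,r)\succ_c(t',r').\tag{1}$$
Laying the blocks end to end in the order $\succ_c$ turns $\Omega$ into an interval. Hence every measure $\mu$ on $\Omega$ with a bounded density satisfies
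$$\int_\Omega e^{-\mu\{y:\,y\succ_cx\}}\,d\mu(x)=1-e^{-\mu(\Omega)}.\tag{2}$$

**Definition 3.** A *fluid solution* of a mechanism consists of measurable functions $z_1,\dots,z_{k+1}:(0,1]\to[0,1]$ such that
$$z_1=1,\qquad z_{r+1}=z_r(1-p_r),\qquad p_r(t)=\frac1n\sum_ce^{-\mu\{y:\,y\succ_c(t,r)\}},\tag{3}$$
where $\mu$ has density $z_r(t)$ at $(t,r)\in\Omega$. We write $\omega_r=\int_0^1z_r$ and $P=\mu(\Omega)=\omega_1+\dots+\omega_k$.

Here $z_r(t)$ represents the probability that student $t$ reaches her $r$-th choice, and $p_r(t)$ the probability that it admits her. By (1), $p_r$ is nonincreasing and $p_r(t)\le e^{-t}$. So each $z_r$ is positive and nondecreasing. Summing $z_rp_r=z_r-z_{r+1}$ over $r$, integrating, and using (2) gives
$$\omega_{k+1}=e^{-P}.\tag{4}$$

**Lemma 1.** *There is a sequence $\varepsilon_n\to0$, depending only on $k$, such that every reciprocating mechanism has a fluid solution with $M_k\ge e^{-P}-\varepsilon_n$.*

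*Proof.* Consider only applications of rank at most $k$. Say that an application is *beaten by* a set $A$ if $A$ contains an application to the same college which that college prefers. Let $A^0=\varnothing$, and let $A^{T+1}$ consist of those $(i,r)$ for which every $(i,j)$ with $j<r$ is beaten by $A^T$. By induction, DA makes every application in $A^T$. So a student whose first $k$ applications are all beaten by $A^T$ misses her top $k$.

In parallel, let $\mu^0=0$. Define $p^T$ from $\mu^T$ as in (3), and let $\mu^{T+1}$ have density $z_r^{T+1}=\prod_{j<r}(1-p_j^T)$. Use the same formula for $r=k+1$. These functions increase with $T$, so they converge to a fluid solution. Write $P^T=\mu^T(\Omega)$, so that $P^T\le P\le k$.

Fix $T$. Give each student an independent uniform label in her interval, and choose a student at random. Reveal her first $k$ choices. Examine each of these colleges by revealing which other students list it in their top $k$, and at what ranks. Reveal the other top-$k$ choices of those students, and continue for $T$ generations.

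After $d$ colleges have been examined, the undiscovered students' top-$k$ lists are independent and uniform among the lists that avoid those colleges. Each such student therefore lists the next college at any given rank with probability $1/(n-d)$. While at most $\log n$ students have been discovered, the following statements hold up to a total variation error of $O(\log n/n)$ per step:

- The labelled applications found at a college form a unit-rate Poisson process on $\Omega$. This is the Poisson approximation for independent rare events.
- Each newly revealed choice is an independent uniform college that has not been seen before.

The branching process given by these rules has bounded expected size over $T$ generations. Hence the exploration can be coupled to agree with it with probability $1-o(1)$. The coupling does not involve the colleges' rules, so the error is uniform over mechanisms.

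In the branching process, whether a student's application to her parent college lies in $A^T$ depends only on the subtrees below her earlier choices. By induction on $T$, this happens with probability $z_r^T(t)$, independently for the different applicants. The applicants in $A^T$ thus form a Poisson process of intensity $\mu^T$. So an application $(t,r)$ to a child college is beaten by $A^T$ with probability $1-p_r^T(t)$, independently for different colleges, and this gives the next step of the induction. Applying the same calculation to the root,
$$M_k\ge\int_0^1z_{k+1}^{T+1}-o(1).$$

Finally, by (2) and $p^T\le1$,
$$1-\int_0^1z_{k+1}^{T+1}=\int p^T\,d\mu^{T+1}\le1-e^{-P^T}+(P^{T+1}-P^T).$$
For any $K$, some $T<K$ has $P^{T+1}-P^T\le k/K$. Therefore $M_k\ge e^{-P}-k/K-o(1)$, uniformly over mechanisms. Since $K$ is arbitrary, the lemma follows. ∎

Now fix a fluid solution and a threshold $\theta\in(0,1)$. Call a point $(t,r)$ *high* if $t<\theta$ and *low* otherwise. Put
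$$H_r=\int_0^\theta z_r,\qquad L_r=\int_\theta^1z_r,$$
so that $H_r+L_r=\omega_r$. The next inequality makes no reference to the rules.

**Lemma 2.** *For every $j\le k$,*
$$\sum_{r=j}^kL_r\,(e^{H_r}-1)\,e^{H_j+\dots+H_{r-1}}\ \le\ e^{-(\omega_1+\dots+\omega_{j-1})}.\tag{5}$$

*Proof.* Choose a uniform college $c$ and an independent Poisson process $\Pi$ of intensity $\mu$. Call the $\succ_c$-best point of $\Pi$ the *winner*. It has density $z_r(t)p_r(t)$ at $(t,r)$.

For $\ell\le k$, let $E_\ell$ be the event that the winner is low and has rank $\ell$. Let $E_{k+1}$ be the event that $\Pi$ is empty. By (3) and (4),
$$\Pr(E_\ell)=L_\ell-L_{\ell+1}\quad(\ell\le k),\qquad\Pr(E_{k+1})=\omega_{k+1}.$$
Likewise, $\omega_r$ is the probability that $\Pi$ is empty or its winner has rank at least $r$.

Fix $r$. For $r\le\ell\le k+1$, let $D_\ell\subset\Omega$ be the set of high points with ranks from $r$ to $\min(\ell,k)$. Let $F_\ell$ be the event that $E_\ell$ holds for $\Pi\setminus D_\ell$. By (1), $E_\ell$ requires $\Pi\cap D_\ell=\varnothing$. Since the parts of $\Pi$ inside and outside $D_\ell$ are independent,
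$$\Pr(F_\ell)=e^{\mu(D_\ell)}\Pr(E_\ell).$$

The events $F_r,\dots,F_{k+1}$ are disjoint. Indeed, for $\ell\le k$ the event $F_\ell$ implies that the best low point of $\Pi$ has rank $\ell$, and $F_{k+1}$ implies that there is no low point. Moreover, all deleted points have rank at least $r$. So on each $F_\ell$, either $\Pi$ is empty or its winner has rank at least $r$. Hence
$$N_r:=\sum_{\ell=r}^{k+1}e^{H_r+\dots+H_{\min(\ell,k)}}\Pr(E_\ell)\ \le\ \omega_r.$$

Set $G_r=N_r-L_r$. We have just shown that $G_r\le H_r$. Also $G_{k+1}=H_{k+1}\ge0$. The identity $N_r=e^{H_r}(L_r-L_{r+1}+N_{r+1})$ becomes
$$G_r=e^{H_r}G_{r+1}+L_r(e^{H_r}-1).\tag{6}$$
Iterating (6) shows that every $G_r$ is nonnegative and that $G_j$ is at least the left side of (5).

On the other hand, $e^{H_r}-1\ge H_r\ge G_r$, so (6) also gives
$$e^{H_r}G_{r+1}\le G_r(1-L_r)\le G_re^{-L_r}.$$
Thus $G_{r+1}\le e^{-\omega_r}G_r$. Since $G_1\le1$, $G_j$ is at most the right side of (5). ∎

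By Lemma 1, it remains to prove that $e^{-P}\ge1/(4k)$ for every fluid solution. If $P<2.4$, then $e^{-P}\ge e^{-\min(k,\,2.4)}>1/(4k)$. So assume that $P\ge2.4$.

Since each $\omega_r\le1$, we can choose $j$ with
$$\omega_j+\dots+\omega_k=1+\eta,\qquad1.4\le\eta\le2.4.$$
By continuity, we can then choose $\theta$ with $\sum L_r=1$ and $\sum H_r=\eta$. Here and below, sums run over $j\le r\le k$.

Because $p_r$ is nonincreasing,
$$H_{r+1}/H_r\le1-p_r(\theta)\le L_{r+1}/L_r.$$
So $H_r/L_r$ is nonincreasing in $r$, as is $L_r$. Chebyshev's sum inequality gives
$$\eta=\sum\frac{H_r}{L_r}\,L_r\ \ge\ \frac1k\sum\frac{H_r}{L_r}.\tag{7}$$

Let $u_r=e^{(H_j+\dots+H_{r-1})/2}(e^{H_r/2}-1)$. These terms telescope to $\sum u_r=e^{\eta/2}-1$. For $x\ge0$,
$$(e^{x/2}-1)^2=(e^x-1)\tanh(x/4)\le(e^x-1)\,x/4.$$
So the $r$-th term in (5) is at least $4u_r^2L_r/H_r$. By the Cauchy–Schwarz inequality and (7),
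$$e^{-P+1+\eta}\ \ge\ \frac{4\left(\sum u_r\right)^2}{\sum H_r/L_r}\ \ge\ \frac{4(e^{\eta/2}-1)^2}{k\eta}.$$
Equivalently,
$$e^{-P}\ge\frac4{ek}\cdot\frac{(1-e^{-\eta/2})^2}{\eta}.$$

The last factor has logarithmic derivative $1/(e^{\eta/2}-1)-1/\eta$. This is positive on $(0,2.4]$, by convexity and $e^{1.2}-1<2.4$. Evaluating at $\eta=1.4$ and using $e^{-0.7}<1/2$, we obtain
$$e^{-P}>\frac1{1.4\,e\,k}>\frac1{4k}.\qquad∎$$

### B Proof of Property 2

Cut all lists after $k$ choices. A run of DA on the cut lists is the beginning of a run on the full lists. So the number matched in the cut market is at least the number who obtain a top-$k$ choice in the full market. For $\mathcal B_k$ the two numbers are equal.

For a homogeneous mechanism, scan the applications in the common order, skipping those of students who are already matched. Each student's applications appear in the order of her list. A filled college rejects every later application, so this is a run of DA in which nobody is displaced.

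The mechanism is therefore one policy for the following scheduling problem. Call a student *active* if she is unmatched and has fewer than $k$ rejections. At each step, one active student is chosen to apply. If $x$ seats are filled and she has $j$ rejections, then $j\le x$ and she succeeds with probability
$$\pi_j(x)=\frac{m-x}{m-j}.$$
To *finish* a student is to let her apply until she is no longer active. This matches her with probability
$$s_j(x)=1-\prod_{i=j}^{k-1}\Big(1-\frac{m-x}{m-i}\Big).$$

**Lemma 3.** *Let the payoff be any nondecreasing function of the final number of filled seats. It is optimal always to choose an active student with the most rejections.*

*Proof.* Let $V(x,J)$ be the optimal expected payoff when $x$ seats are filled and $J$ is the multiset of the active students' rejection counts. We use induction on $\sum_{j\in J}(k-j)$, and we may assume $x<m$.

Take a student with the largest count $a$ and a student with a count $d<a$. Let $R$ be the multiset of the other counts. Compare two plans, each followed by optimal play:

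- (I) Student $d$ applies once, and then student $a$ is finished.
- (II) Student $a$ is finished, and then student $d$ applies once.

By the induction hypothesis, (I) is the best plan that begins with $d$. So it suffices to show that (II) is at least as good. Put
$$\pi=\pi_d(x),\quad\pi'=\pi_d(x+1),\quad s=s_a(x),\quad s'=s_a(x+1),$$
$$A=V(x+2,R),\quad B=V(x+1,R),\quad C=V(x+1,R\cup\{d+1\}).$$
If $x+1=m$, then $\pi'=s'=0$ and we set $A=B$. Listing the four outcomes of each plan shows that the value of (II) minus the value of (I) is
$$\Delta=(s\pi'-\pi s')(A-B)+s(\pi-\pi')(C-B).$$

We claim that $A\ge B$. By induction, both values are attained by finishing the students of $R$ one at a time in the same order. Each student fills at most one seat. So the two runs can be coupled to stay ordered, by running them independently until they meet and together afterwards.

In the state defining $C$, one option is to finish student $d$ at once. This succeeds with probability $s_{d+1}(x+1)\ge s'$, so $C-B\ge s'(A-B)$. As $\pi\ge\pi'$, we get
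$$\Delta\ge(A-B)\,\big[\pi's(1-s')-\pi s'(1-s)\big].$$

If $x<k$, then $s=1$ and the bracket is nonnegative. If $x\ge k$, consider
$$\phi(y)=\prod_{i=a}^{k-1}\Big(1-\frac y{m-i}\Big)^{-1}-1,\qquad0\le y\le m-x.$$
This is a power series with nonnegative coefficients and no constant term. So $(y-1)\phi(y)\ge y\,\phi(y-1)$ at $y=m-x$. This says that $\pi's/(1-s)\ge\pi s'/(1-s')$, and again the bracket is nonnegative. ∎

On the cut lists, $\mathcal B_k$ finishes the students one at a time, so it follows the policy of Lemma 3. This proves the stochastic dominance.

Now let $m=n$. When $x$ seats are filled, the next student is matched with probability $1-(x/n)^k+o(1)$. For fixed $\xi<1$, the number of students needed to fill $\lfloor\xi n\rfloor$ seats is a sum of independent geometric variables with bounded variances. Divided by $n$, it converges in probability to $\int_0^\xi du/(1-u^k)$. Hence $M_k(\mathcal B_k)\to b_k$.

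To estimate $b_k$, put
$$F(\xi)=\int_0^\xi\frac{u^k\,du}{1-u^k}=\sum_{j\ge1}\frac{\xi^{jk+1}}{jk+1}.$$
Then $b_k$ is the zero of the decreasing function $b\mapsto F(1-b)-b$. Substituting $u=1-v\le e^{-v}$ gives $kb_k\le-\ln(1-e^{-kb_k})$, that is, $kb_k\le\ln2$.

For the lower bound, let $\lambda=\ln2$, $\epsilon=1/(k+1)$ and $\xi=1-\lambda\epsilon$. Define $\delta>0$ by $\ln\xi=-\epsilon(\lambda+\delta)$. Using $1/(1-y)\ge e^y$ for $0\le y<1$ and $e^y\ge1+y$, we find
$$\begin{aligned}\frac{F(\xi)}\epsilon&=\sum_{j\ge1}\frac{2^{-j}}j\cdot\frac{e^{(j-1)\epsilon(\lambda+\delta)-j\delta}}{1-(j-1)\epsilon/j}\\&\ge\sum_{j\ge1}\frac{2^{-j}}j\Big(1+(j-1)\epsilon\lambda-j\delta+\frac{(j-1)\epsilon}j\Big)\\&=\lambda-\delta+\epsilon\Big[\lambda(1-\lambda)+\sum_{j\ge2}\frac{j-1}{2^jj^2}\Big].\end{aligned}$$
The bracket exceeds $0.319$, as the terms with $j\le5$ already show. The ratio $\delta/\epsilon=\lambda^2/2+\lambda^3\epsilon/3+\cdots$ increases with $\epsilon$, and it is below $0.316$ at $\epsilon=1/2$. Therefore $F(1-\lambda\epsilon)>\lambda\epsilon$, which gives $b_k>\ln2/(k+1)$. ∎

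### C Proof of Property 3

By Lemma 1 and Property 2, it suffices to show that every fluid solution has $e^{-P}\ge b_k$ when $k\le3$. Put
$$Z=z_1+\dots+z_k,\qquad X(t)=1-e^{-\int_0^tZ},\qquad S=1+X+\dots+X^{k-1}.$$
Then $X(1)=1-e^{-P}$ and $dX=(1-X)Z\,dt$, so
$$\int_0^{1-e^{-P}}\frac{du}{1-u^k}=\int_0^1\frac ZS\,dt.$$
We must show that the right side is at most $1$. For $k=1$ it equals $1$.

Define weights $g(t,r)=g_r(t)$ by
$$(g_1,g_2)=\Big(\frac1S,\,0\Big)\ \text{ if }k=2,\qquad(g_1,g_2,g_3)=\Big(\frac{1+X}S,\,\frac1S,\,0\Big)\ \text{ if }k=3.$$
Substituting (3) verifies that $Z/S-1=\sum_rz_rg_r(1-X-p_r)$. Hence
$$\int_0^1\frac ZS\,dt-1=I_0-\frac1n\sum_cI_c,$$
where
$$I_0=\int g\,(1-X)\,d\mu,\qquad I_c=\int g(x)\,e^{-\mu\{y:\,y\succ_cx\}}\,d\mu(x).$$
It is enough to prove $I_c\ge I_0$ for each college $c$. For $k=2$ this is immediate, since only points with a smaller first coordinate can precede $(t,1)$.

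Let $k=3$ and $Q(t)=\int_0^t(z_2+z_3)$, so that $1-X(t)=e^{-t-Q(t)}$. With $\sup\varnothing=0$, define
$$\varphi(u)=\sup\{t:(t,2)\succ_c(u,1)\}\le u,\qquad\psi(t)=\sup\{u:(u,1)\succ_c(t,2)\}\ge t.$$
If $(t,3)$ precedes a point, then so does $(t,2)$. The mass preceding $(u,1)$ is therefore at most $u+Q(\varphi(u))$, and the mass preceding $(t,2)$ is at most $\psi(t)+Q(t)$. Using also $z_2\,dt\le dQ$, we get
$$\begin{aligned}I_c-I_0\ \ge\ &\int_0^1g_1(u)\,e^{-u}\big(e^{-Q(\varphi(u))}-e^{-Q(u)}\big)\,du\\&-\int_0^1g_2(t)\,e^{-Q(t)}\big(e^{-t}-e^{-\psi(t)}\big)\,dQ(t).\end{aligned}$$

Up to null sets, the regions $\{\varphi(u)<t<u\}$ and $\{t<u<\psi(t)\}$ coincide. Both describe the pairs with $t<u$ and $(u,1)\succ_c(t,2)$. Writing each difference of exponentials as an integral gives
$$I_c-I_0\ge\int_0^1e^{-u}\int_{\varphi(u)}^u\big(g_1(u)-g_2(t)\big)\,e^{-Q(t)}\,dQ(t)\,du.\tag{8}$$

For $0\le X\le1$ we have $1-g_1=X^2/S\le X/3$ and $1-g_2=X(1+X)/S\ge2X/3$. So
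$$g_1(u)-g_2(t)\ge\tfrac13\big(2X(t)-X(u)\big).$$
Moreover, $e^{-Q}dQ=e^t(1-1/Z)\,dX$, and the factor $e^t(1-1/Z)$ is nondecreasing in $t$. Under this measure, the mean of $X(t)$ over $(\varphi(u),u)$ is therefore at least the midpoint $(X(\varphi(u))+X(u))/2$, which is at least $X(u)/2$. Every inner integral in (8) is thus nonnegative, and $I_c\ge I_0$. ∎
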